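# A gap and a continuum in the complexity of equations that are monotone only on a convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for convex constrained equations are sometimes analysed under the hypothesis that the map is monotone and Lipschitz on the feasible set $\mathcal C$ alone. We ask which complexities this hypothesis produces as $\mathcal C$ ranges over all convex bodies of a fixed dimension $n\ge3$. The map is evaluated exactly, and only its evaluations are counted. If $\mathcal C$ has a facet, reaching residual $\varepsilon$ costs $\Theta(\varepsilon^{-(n-2)/2})$ evaluations. If it has none, a derivative-free method needs only $O(\varepsilon^{-(n-3)/2}+\log(1/\varepsilon))$, however nearly flat the boundary is. Below this gap, faces no longer determine the cost. For $n\ge4$, every rate strictly between $\log(1/\varepsilon)$ and $\varepsilon^{-(n-3)/2}$ that satisfies mild regularity conditions is the exact order for some strictly convex body. The positive exponents that occur are therefore precisely $(0,\frac{n-3}2]\cup\{\frac{n-2}2\}$. The lower bounds also hold for randomized methods.

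**Keywords:** Nonlinear equations; Monotone operator; Derivative-free method; Evaluation complexity; Convex body

## 1 Introduction

This paper concerns the cost of solving the problem

$$\text{find } x\in\mathcal C \text{ such that } h(x)=0,\tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. The map $h$ is monotone and Lipschitz on $\mathcal C$, and a solution is known to exist.

Most derivative-free methods for (1) descend from the hyperplane projection scheme of Solodov and Svaiter [1]. Liu and Feng [2] equipped it with a Dai–Yuan direction, and Ibrahim, Kumam, Abubakar and Abubakar [3] added inertia to obtain the IPDY method. A general framework is given in [4], and complexity estimates for an inertial method in [5].

The introduction of [3] speaks of a monotone map on $\mathbb R^n$, but its Assumption 1 asks for monotonicity only on $\mathcal C$. The weaker hypothesis is a natural one. For example, test Problem 4 of [3] is monotone on its feasible set and on no neighbourhood of its solution. However, the convergence proof uses monotonicity at trial points that may be infeasible, and IPDY can stall under the weaker hypothesis (Remark 3.2).

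Monotonicity on $\mathcal C$ does suffice for the associated variational inequality. Cutting planes solve that problem with $O(\log(1/\varepsilon))$ evaluations in fixed dimension [6], even under the Minty condition [7]. But a solution of the variational inequality need not be a zero of $h$. Lower bounds for root finding are known without monotonicity [8] and under coordinatewise monotonicity [9], and neither setting covers (1). We know of no published complexity theory for (1) under monotonicity on $\mathcal C$ alone.

This leads to the following question: *if $h$ is monotone only on $\mathcal C$, which orders of complexity can problem (1) have as $\mathcal C$ ranges over all convex bodies?*

Theorem 5.4 gives an answer in two parts.

* **A gap.** For $n\ge3$, bodies with a facet cost $\Theta(\varepsilon^{-(n-2)/2})$, and all others cost $O(\varepsilon^{-(n-3)/2}+\log(1/\varepsilon))$. In $\mathbb R^3$, every body therefore costs either $\Theta(\varepsilon^{-1/2})$ or $\Theta(\log(1/\varepsilon))$.
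* **A continuum.** For $n\ge4$, strictly convex bodies realize every sufficiently regular rate strictly between $\log(1/\varepsilon)$ and $\varepsilon^{-(n-3)/2}$.

The intermediate range matters for most bodies: in the sense of Baire category, the exponent of a typical body oscillates between $0$ and $(n-3)/2$ (Corollary 5.5).

Two ideas are responsible. Without facets, two evaluations at the ends of a chord give a cut in a *projection* of $\mathcal C$, which saves one dimension (Lemma 4.3). Conversely, by giving up one coordinate, an adversary can make a nearly flat piece of the boundary behave like a face (Problem 3).

The other tools have known sources. Cutting at an extragradient point follows [7], and the rounding step is the shallow-cut procedure of [10]. Approximating a convex set from a surrounding sphere is due to Dudley [11] and to Bronshtein and Ivanov [12]. Counting caps by volume through polarity appears in [13]. The logarithmic lower bound is a form of the optimality of bisection [14].

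Section 2 fixes notation, Sect. 3 states the method, and Sect. 4 bounds its cost. Section 5 constructs the hard problems and proves the main theorem.

## 2 Preliminaries

We write $B(x,r)$ for a closed Euclidean ball, $B$ for the unit ball, and $P_K$ for the projection onto a closed convex set $K$.

**Definition 2.1** Let $\mathcal H(\mathcal C)$ be the class of maps $h:\mathcal C\to\mathbb R^n$ that have a zero in $\mathcal C$ and satisfy

$$(h(x)-h(y))^T(x-y)\ge0,\qquad \|h(x)-h(y)\|\le\|x-y\|\qquad(x,y\in\mathcal C).$$

Let $N(\mathcal C,\varepsilon)$ be the least number of evaluations with which a deterministic method returns, for every $h\in\mathcal H(\mathcal C)$, a point $x\in\mathcal C$ with $\|h(x)\|\le\varepsilon$. The method knows $\mathcal C$, evaluations are exact, and all other computation is free.

Allowing evaluations outside $\mathcal C$ would change nothing, since $h$ may be extended as $h\circ P_{\mathcal C}$. Also, $N(\lambda\mathcal C,\lambda\varepsilon)=N(\mathcal C,\varepsilon)$ for $\lambda>0$, so we may normalize the diameter of $\mathcal C$.

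**Definition 2.2** A *cap of depth $\zeta$* is a set

$$\Big\{x\in\mathcal C:\ \nu^Tx\le\min_{y\in\mathcal C}\nu^Ty+\zeta\Big\},\qquad\|\nu\|=1.$$

Let $\Delta(\zeta)$ be the supremum of the diameters of these caps. A *face* is a cap of depth $0$, and a *facet* is a face of dimension $n-1$. The body is *strictly convex* if all its faces are points. In that case compactness gives $\Delta(\zeta)\to0$ as $\zeta\to0$.

**Definition 2.3** For $z\in\mathcal C$, put $g(z)=\max_{y\in\mathcal C}h(z)^T(z-y)$. Let $S_\eta$ be the set of $x\in\mathbb R^n$ for which some $z\in\mathcal C$, called a *witness*, satisfies $\|x-z\|\le\eta$ and $g(z)\le\eta$.

**Lemma 2.4** ([15]) *If the centroid of a convex body is not interior to a closed halfspace, the halfspace contains at most the fraction $1-1/e$ of its volume.*

**Lemma 2.5** ([16]) *For every convex body $K\subset\mathbb R^d$ there is an affine bijection $A$ with $A(B/d)\subset K\subset A(B)$.*

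## 3 Proposed method

In this section and the next we use the following normalization.

**Assumption 1** We have $n\ge3$, $\operatorname{diam}\mathcal C\le1$, $B(p,\rho)\subset\mathcal C$, and $h\in\mathcal H(\mathcal C)$. A zero $x^*$ of $h$ is fixed.

It follows that $\|h\|\le1$ on $\mathcal C$ and $B(x^*,\eta)\subset S_\eta$. The method calls the following test, which uses at most two evaluations.

**Test$(x,\eta)$.** Put $\bar x=P_{\mathcal C}(x)$. If $\|x-\bar x\|>\eta^3$, reject $x$ with normal $x-\bar x$. Otherwise evaluate $h$ at $\bar x$ and at $z=P_{\mathcal C}(\bar x-\frac12h(\bar x))$. If $\|\bar x-z\|\le\eta/3$, accept $x$. If not, reject $x$ with normal $h(z)$.

After a rejection with normal $q$, to *cut* a set $\Omega$ means to replace it by $\{y\in\Omega:q^T(y-x)\le0\}$.

**Algorithm 1**

**(S.0)** Choose $\varepsilon>0$ and $0<\zeta\le\varepsilon^{60}$. Throughout, stop as soon as an evaluated point has $\|h\|\le\varepsilon$.

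**(S.1)** Put $\Omega=B(p,2)$. Apply Test$(\cdot,\varepsilon\zeta)$ to the centroid of $\Omega$, cutting $\Omega$ after each rejection, until a centroid is accepted. Let $z_0$ be the point $z$ of that last test.

Choose orthonormal coordinates $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ such that $h(z_0)$ points along the positive $t$-axis, $\min_{\mathcal C}t=0$, and $u=0$ at $z_0$. If $\mathcal C$ has a facet, put $E=\{t=0\}$ and go to (S.3).

**(S.2)** Write

$$\mathcal C'=\{(u,t)\in\mathcal C:t\le\zeta(2-\|u\|^2)\}=\{(u,t):u\in U,\ \gamma_-(u)\le t\le\gamma_+(u)\},$$

where $U$ is the projection of $\mathcal C'$. Put $\Omega=U$. While the minimal width of $\Omega$ is at least $\sqrt\zeta$, do the following.

Let $u$ be the centroid of $\Omega$, evaluate $(a_\pm,\tau_\pm)=h(u,\gamma_\pm(u))$, and define

$$F_\pm(u')=a_\pm^T(u'-u)+\tau_\pm\big(\gamma_\pm(u')-\gamma_\pm(u)\big),\qquad u'\in U.$$

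* If $\tau_-\ge0$, let $q$ be an outer unit normal to $\{F_-\le0\}$ at $u$.
* Otherwise, if $\tau_+\le0$, let $q$ be an outer unit normal to $\{F_+\le0\}$ at $u$.
* Otherwise put $q=a_-/\|a_-\|$.

Replace $\Omega$ by $\{u'\in\Omega:q^T(u'-u)\le\zeta\}$.

On leaving the loop, let $E\subset\{t=0\}$ be the middle $(n-2)$-dimensional plane of a thinnest slab containing $\Omega$.

**(S.3)** Put $d=\dim E$, $R=\max\{\varepsilon,\Delta(\zeta)\}$ and $\Omega=E\cap B(P_E(z_0),2R)$. Choose an affine bijection $A:\mathbb R^d\to E$ with $A(B/d)\subset\Omega\subset A(B)$. Apply Test$(\cdot,\varepsilon^9)$ to the $2d$ points $A(\pm e_j/(2d))$, where the $e_j$ are the coordinate vectors. If one is rejected, cut $\Omega$, choose a new $A$, and repeat.

**(S.4)** Identify $E$ with $\mathbb R^d$ through the last $A$; distances in this step are those of $\mathbb R^d$. Let $Q$ consist of the $2d$ accepted points, and put $\delta=\rho\varepsilon/(4dR)$. For $\|a\|=2$, define

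$$r(a)=\operatorname{dist}(a,Q),\qquad\Lambda(a)=\Omega\cap B(a,r(a)).$$

Call $a$ *active* if $r(a)\ge\operatorname{dist}(a,\Omega)+\delta$. While active points exist, choose one that maximizes $\operatorname{vol}\Lambda(a)$, and apply Test$(\cdot,\varepsilon^3)$ to the centroid of $\Lambda(a)$. Add the centroid to $Q$ if it is accepted, and cut $\Omega$ otherwise.

*Remark 3.1* The maximum in (S.4) exists by compactness and continuity. All evaluations take place in $\mathcal C$. The method is designed to save evaluations, and we make no claim about its arithmetic cost.

*Remark 3.2* IPDY itself can fail in this setting. Let $\mathcal C$ be the unit disc centred at $(0,1)$, and let

$$h(u,t)=(t-1,\,1-u)+\max\{-t,0\}\,(2,1).$$

This map is Lipschitz on $\mathbb R^2$, monotone on $\mathcal C$, and zero at $(1,1)\in\mathcal C$. In the notation of [3], take the experimental parameters $a=c_0=1$ and $\sigma=0.01$, and start from $x_0=x_1=0$. Every iteration gives

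$$w_k=0,\quad d_k=z_k=(1,-1),\quad h(z_k)=(0,1),\quad x_{k+1}=P_{\mathcal C}((0,-1))=0.$$

The residual stays at $\sqrt2$. Thus [3, Theorem 4.7] needs some hypothesis on $h$ outside $\mathcal C$.

## 4 Convergence result

We prove four lemmas and then the upper bound. In this section, constants depend only on $n$ and $\rho$, and $\varepsilon$ is sufficiently small in terms of these two numbers.

**Lemma 4.1** *Let $0<\eta\le1/30$. If Test$(x,\eta)$ accepts, then $x\in S_\eta$ with witness $z$. If it rejects with normal $q$, then $q^T(y-x)<0$ for all $y\in S_{\eta^3}$.*

*Proof* If $\|x-\bar x\|>\eta^3$, the claim follows from the projection inequality, because $S_{\eta^3}\subset\mathcal C+\eta^3B$.

Otherwise put $r=\|\bar x-z\|$. The projection inequality for $z$ reads

$$h(\bar x)^T(z-y)\le2(\bar x-z)^T(z-y),\qquad y\in\mathcal C.\tag2$$

Together with $\|h(z)-h(\bar x)\|\le r$, this gives $g(z)\le3r$, which settles the case of acceptance.

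If $r>\eta/3$, take $y=\bar x$ in (2). This gives $h(z)^T(\bar x-z)\ge r^2$, and so

$$h(z)^T(x-z)>\eta^2/9-\eta^3\ge2\eta^3.$$

If $y\in S_{\eta^3}$ has witness $z'$, monotonicity gives

$$h(z)^T(y-z)\le\eta^3+h(z')^T(z'-z)\le2\eta^3.$$

Subtracting proves the claim. □

**Lemma 4.2** *Let $z_1,\dots,z_m\in\mathcal C$ satisfy $g(z_i)\le\eta$, where $0<\eta\le1$. If $x^*$ is within distance $\delta'$ of their convex hull, then*

$$\rho\min_i\|h(z_i)\|\le\delta'+2\sqrt\eta.$$

*Proof* Choose a convex combination $x=\sum\lambda_iz_i$ with $\|x-x^*\|\le\delta'$. Put $s=\sqrt\eta$ and $y=(1-s)x+sp$. Since $B(p,\rho)\subset\mathcal C$, we have $h(z_i)^T(p-z_i)\ge\rho\|h(z_i)\|-\eta$. Also $h(z_i)^T(x-z_i)\ge-\eta$. Hence

$$h(y)^T(y-z_i)\ge h(z_i)^T(y-z_i)\ge s\rho\|h(z_i)\|-\eta.$$

Average with the weights $\lambda_i$. The left side becomes $s\,h(y)^T(p-x)$, which is at most $s\|y-x^*\|\le s(\delta'+s)$. Divide by $s$. □

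The next lemma produces the gap. It requires no quantitative form of the absence of facets.

**Lemma 4.3** *Suppose that $\mathcal C$ has no facet and that $x^*=(u^*,t^*)$ satisfies $t^*\le\zeta$. Then (S.2) is well defined and uses $O(\log(1/\zeta))$ evaluations. Unless the method stops, it yields $\operatorname{dist}(x^*,E)\le\zeta+\sqrt\zeta$.*

*Proof* Since $\|u\|\le1$ on $\mathcal C$, the convex body $\mathcal C'$ contains the cap $\{t\le\zeta\}$, and hence $x^*$. The function $\gamma_-$ is convex and $\gamma_+$ is concave.

Neither function is affine on a nonempty open set. Indeed, the graph of $\gamma_-$ lies in $\partial\mathcal C$. The function $\gamma_+$ is the minimum of the upper boundary function of $\mathcal C$ and a strictly concave function, and every open subset of $\operatorname{int}U$ contains an open set on which $\gamma_+$ agrees with one of the two.

Each centroid $u$ lies in $\operatorname{int}U$. If the method has not stopped, then $\|(a_\pm,\tau_\pm)\|>\varepsilon$. Monotonicity gives

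$$a_\pm^T(u^*-u)+\tau_\pm\big(t^*-\gamma_\pm(u)\big)\le0.\tag3$$

Suppose that $\tau_-\ge0$. Then $F_-$ is convex and $F_-(u)=0$. Since $\gamma_-(u^*)\le t^*$, inequality (3) gives $F_-(u^*)\le0$. If $u$ were interior to $\{F_-\le0\}$, then $F_-$ would have a local maximum at $u$ and so be constant near $u$. As $\gamma_-$ is not affine there, this would force $\tau_-=0$ and then $a_-=0$, a contradiction. So the normal $q$ exists, and $q^T(u^*-u)\le0$.

The case $\tau_+\le0$ is the same, using $t^*\le\gamma_+(u^*)$.

In the remaining case, $\tau_-<0<\tau_+$. The two evaluated points are at most $2\zeta$ apart, so $|\tau_-|\le2\zeta$ and $\|a_-\|\ge\varepsilon/2$. Now (3) gives $q^T(u^*-u)\le4\zeta^2/\varepsilon\le\zeta$.

Thus $u^*$ always remains in $\Omega$. To count the steps, suppose that $\Omega$ has minimal width at least $\sqrt\zeta$. Comparison with a double cone shows that each hyperplane section has measure at most $n\operatorname{vol}\Omega/\sqrt\zeta$. By Lemma 2.4, one step therefore multiplies the volume by at most $1-1/e+n\sqrt\zeta\le2/3$. By Lemma 2.5, such an $\Omega$ contains a ball of radius $\sqrt\zeta/(2n)$. So the loop ends after $O(\log(1/\zeta))$ steps, and the distance bound follows. □

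**Lemma 4.4** *Suppose that $r_0B\subset\Omega\subset B$ throughout (S.4), where $r_0>0$ depends only on $d$, and that each cut is by a halfspace of $\mathbb R^d$ whose boundary contains the tested point. Then the loop has $O(\delta^{-(d-1)/2}+\log(1/\delta))$ steps. When no active point remains, $\Omega\subset\operatorname{conv}Q+\delta B$.*

*Proof* For the last claim, let $x\in\Omega\setminus\operatorname{conv}Q$, and let $y$ be its projection onto $\operatorname{conv}Q$. The ray from $y$ through $x$ meets the sphere of radius $2$ at a point $a$, and

$$r(a)\ge\|a-y\|\ge\operatorname{dist}(a,\Omega)+\|x-y\|.$$

Since $a$ is inactive, $\|x-y\|<\delta$.

Let $a_k$ and $\Lambda_k$ be the choices at step $k$. The sets $\Lambda(a)$ only shrink, and inactive points stay inactive. So the positive numbers $\operatorname{vol}\Lambda_k$ are nonincreasing. A tested point, whether accepted or rejected, is not interior to any later $\Lambda_j$. Lemma 2.4 gives

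$$\operatorname{vol}(\Lambda_i\cap\Lambda_j)\le\tfrac23\operatorname{vol}\Lambda_i,\qquad i<j.\tag4$$

Divide the steps into consecutive rounds. A round starts with some $\Omega=\Omega_0$ and some selected volume $V$, and lasts while the selected volumes are at least $0.95V$.

Fix a round. For $a\in\mathbb R^d$, let $M(a)$ be an intersection of $\Omega_0$ with a ball centred at $a$, chosen to have volume exactly $V$. Each $a_k$ of the round was active at its start. So for $M_k=M(a_k)$ we can choose the radius between the starting value of $r(a_k)$ and $3$. Then $\Lambda_k\subset M_k$, and (4) gives

$$\operatorname{vol}(M_i\cap M_j)\le(\tfrac23+0.1)V<0.8V,\qquad i\ne j.\tag5$$

Fix $k$, and put $x_0=P_{\Omega_0}(a_k)$ and $\phi_a(x)=\|x-a\|^2-\|x_0-a\|^2$. Then $M_k=\{x\in\Omega_0:\phi_{a_k}(x)\le s\}$ for some $s\in[2\delta,8]$. In the identity

$$\phi_{a_k}(x)=\|x-x_0\|^2+2(x-x_0)^T(x_0-a_k),$$

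both terms are nonnegative on $\Omega_0$. Hence $M_k$ lies in a cylinder of radius $\sqrt s$ and height $s/2$, and therefore

$$s\ge c\max\{\delta,V^{2/(d+1)}\}.\tag6$$

Choose $\beta\in(0,1)$, depending only on $d$, such that $\lambda=(1-\beta)/(1+\beta)$ satisfies $\lambda^d\ge0.9$. Define

$$W_k=\{a:\ 2|(a-a_k)^T(x-x')|\le\beta s\ \text{ for all }x,x'\in M_k\}.$$

Let $a\in W_k$, so that $|\phi_a-\phi_{a_k}|\le\beta s$ on $M_k$. Write $M(a)=\{x\in\Omega_0:\phi_a(x)\le s'\}$. There are two cases.

* If $s'\ge(1-\beta)s$, convexity gives $x_0+\lambda(M_k-x_0)\subset M(a)\cap M_k$.
* If $s'<(1-\beta)s$, then $M(a)\subset M_k$. Otherwise a segment from $x_0$ to a point of $M(a)$ would contain a point with $\phi_{a_k}=s$. There $\phi_a\ge(1-\beta)s$, whereas convexity gives $\phi_a\le\max\{0,s'\}$.

In both cases $\operatorname{vol}(M(a)\cap M_k)\ge0.9V$. By (5), the sets $W_k$ of one round are pairwise disjoint.

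By Lemma 2.5, $M_k$ lies in an ellipsoid of volume at most $d^dV$. Passing to its polar gives $\operatorname{vol}W_k\ge cs^d/V$. Moreover, $M_k$ contains $x_0+\frac s8(\Omega_0-x_0)$, and hence a ball of radius $r_0s/8$. Therefore $W_k\subset B(0,2+2/r_0)$. Comparing volumes and using (6), we find that the round has

$$O\big(\min\{V\delta^{-d},\,V^{-(d-1)/(d+1)}\}\big)$$

steps.

The starting volumes of successive rounds decrease at least geometrically. Sum the first bound over $V\le\delta^{(d+1)/2}$ and the second over larger $V$. The total is $O(\delta^{-(d-1)/2})$ for $d\ge2$, and $O(\log(1/\delta))$ for $d=1$. □

**Theorem 4.5** *Let Assumption 1 hold. Put $d=n-1$ if $\mathcal C$ has a facet, and $d=n-2$ otherwise. For all sufficiently small $\varepsilon$ and all $\zeta\in(0,1]$,*

$$N(\mathcal C,\varepsilon)\le c\left(\log\frac1{\varepsilon\zeta}+\Big(\frac{\Delta(\zeta)}\varepsilon\Big)^{(d-1)/2}\right).\tag7$$

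*The constant and the threshold for $\varepsilon$ depend only on $n$ and $\rho$.*

*Proof* Since $\Delta$ is nondecreasing, we may replace $\zeta$ by $\min\{\zeta,\varepsilon^{60}\}$. Run Algorithm 1.

By Lemma 4.1, the cuts in (S.1) preserve $B(x^*,(\varepsilon\zeta)^3)$. By Lemma 2.4, that step ends after $O(\log(1/\zeta))$ tests. If the method has not stopped, then $g(z_0)\le\varepsilon\zeta$ and $\|h(z_0)\|>\varepsilon$, so $z_0$ lies in the cap $\{t\le\zeta\}$. So does $x^*$, because $h(z_0)^T(x^*-z_0)\le0$.

Put $x^\circ=P_E(x^*)$. Using Lemma 4.3 when there is no facet, we obtain

$$\|x^\circ-x^*\|\le\varepsilon^{28},\qquad\|x^\circ-P_E(z_0)\|\le R.$$

The ball $E\cap B(x^\circ,\varepsilon^{28})$ lies in $S_{\varepsilon^{27}}$ and in the initial set $\Omega$ of (S.3). It therefore survives every later cut. The strict inequality in Lemma 4.1 also shows that each cut restricts to a proper halfspace of $E$.

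Each cut in (S.3) removes the image under $A$ of an open ball of radius $1/(4d)$. This is at least the fraction $(4d)^{-d}$ of the volume of $\Omega$. So (S.3) uses $O(\log(1/\varepsilon))$ tests.

The $2d$ points finally accepted belong to $S_{\varepsilon^9}$, so they survive all cuts in (S.4). Hence Lemma 4.4 applies with $r_0=1/(2d^{3/2})$, and the total number of evaluations obeys (7).

Suppose that the loop in (S.4) ends and the method has not stopped. The map $A$ is $2dR$-Lipschitz, so in the original metric $x^\circ$ is within $2dR\delta=\rho\varepsilon/2$ of $\operatorname{conv}Q$. Apply Lemma 4.2 to the witnesses $z_i$ of the points of $Q$:

$$\rho\min_i\|h(z_i)\|\le\rho\varepsilon/2+\varepsilon^{28}+\varepsilon^3+2\varepsilon^{3/2}\le\rho\varepsilon.$$

All these witnesses have been evaluated, so the method would already have stopped. □

## 5 Test problems and lower bounds

The test problems in this section are analysed exactly, and they bound the cost of every method. They use two building blocks.

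**A hidden direction.** Let $d\ge2$, $R\ge5\varepsilon$ and $K=B(0,R)\subset\mathbb R^d$. Choose unit vectors $\nu_1,\dots,\nu_m$ at mutual distance at least $2\sqrt{10\varepsilon/R}$, with

$$m\ge c_d(R/\varepsilon)^{(d-1)/2}.\tag8$$

The sets $K_i=\{y\in K:\nu_i^Ty>R-5\varepsilon\}$ are disjoint, because $\|y-R\nu_i\|^2<10R\varepsilon$ on $K_i$. Put $c_i(y)=\max\{-5\varepsilon,\nu_i^Ty-R\}$. For $u\in\mathbb R^d$ and $t\ge0$, define

$$y=\arg\min_{y'\in K}\big\{\tfrac12\|u-y'\|^2+t\,c_i(y')\big\},\qquad G_i(u,t)=\big(u-y,\,-c_i(y)\big).$$

This is the saddle operator of a Moreau envelope. Also put $G_0(u,t)=(u-P_K(u),5\varepsilon)$.

**Lemma 5.1** *For $1\le i\le m$, the map $G_i$ is monotone and $2$-Lipschitz on $\{t\ge0\}$, and $G_i(R\nu_i,0)=0$. Moreover, $G_i(u,t)=G_0(u,t)$ whenever $P_K(u)\notin K_i$.*

*Proof* Take two points $(u,t)$ and $(u',t')$, with minimizers $y$ and $y'$. Put $r=u-y$ and $r'=u'-y'$. Optimality gives $r^T(y-y')\ge t(c_i(y)-c_i(y'))$. Adding the symmetric inequality, we get

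$$(r-r')^T(y-y')\ge(t-t')\big(c_i(y)-c_i(y')\big).$$

Since $u-u'=(r-r')+(y-y')$, this proves monotonicity. As $c_i$ is $1$-Lipschitz, it also gives

$$\|u-u'\|^2\ge\|r-r'\|^2+\tfrac12\|y-y'\|^2-2|t-t'|^2,$$

which implies the Lipschitz bound.

At $(R\nu_i,0)$ we have $y=R\nu_i$, so $G_i=0$. If $P_K(u)\notin K_i$, then $P_K(u)$ minimizes both terms of the objective, and $c_i(P_K(u))=-5\varepsilon$. □

**A hidden interval.** Let $s\in\{\pm1\}^J$. Put

$$\ell_j=4^{-j}R,\qquad v_0=0,\qquad v_j=v_{j-1}+2s_j\ell_j,\qquad I_j=[v_j-\ell_j,v_j+\ell_j].$$

These intervals are nested. Define $\omega_s$ by linear interpolation of the values $\omega_s(v_j\pm\ell_j)=\pm\ell_j$ for $0\le j\le J$, and put $\omega_s(v)=v$ outside $I_0$. Its slopes lie in $[3/5,3]$, and its zero is $v_J$. Outside $I_j$ it depends only on $s_1,\dots,s_j$.

**Lemma 5.2** *If $s$ is uniformly distributed, then $T$ adaptive evaluations of $\omega_s$ include a point of $I_J$ with probability at most $2T/J$.*

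*Proof* Answer a query $v$ by uncovering the signs in order, until $v\notin I_j$ or all signs are known. The signs not yet uncovered remain independent and uniform. The two candidates for each $I_j$ are disjoint, so after each new sign the process continues with conditional probability at most $1/2$. Each query thus uncovers at most two new signs in expectation. A query in $I_J$ requires all $J$ signs to have been uncovered. Markov's inequality finishes the proof. □

In the following problems, $\operatorname{diam}\mathcal C\le1$.

**Problem 1** (Any body) Choose the origin so that $B(0,R)\subset\mathcal C$. Let $J$ be the largest integer with $\ell_J\ge3\varepsilon$, and put

$$h_s(x)=\tfrac13\big(\omega_s(x_1),0,\dots,0\big).$$

**Problem 2** (A face of dimension $d\ge2$) Choose coordinates $(u,t,v)\in\mathbb R^d\times\mathbb R\times\mathbb R^{n-d-1}$ and $R>0$ such that $\mathcal C\subset\{t\ge0\}$ and $K\times\{0\}\times\{0\}\subset\mathcal C$. Put

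$$h_i(u,t,v)=\tfrac12\big(G_i(u,t),0\big).$$

**Problem 3** (A nearly flat piece of the boundary) Let $n\ge4$ and $d=n-2$. Suppose that $\mathcal C$ contains an $(n-1)$-dimensional disc of radius $2R$, parallel to a supporting hyperplane and at distance $t_0\le\zeta$ from it, where $\zeta>0$.

Choose coordinates $(u,t,v)\in\mathbb R^d\times\mathbb R\times\mathbb R$ such that $\mathcal C\subset\{t\ge0\}$ and the disc is centred at $(0,t_0,0)$. Write $\xi=(u,t)$. Let $J$ be the largest integer with $\ell_J^2\ge24\zeta$, and put

$$\xi_i=(R\nu_i,t_0),\qquad b_i=G_i(\xi_i),\qquad\chi(v)=\max\{0,\,1-(v-v_J)^2/\ell_J^2\}^3.$$

Define

$$h_{i,s}(\xi,v)=\tfrac14\Big(G_i(\xi)-\chi(v)b_i,\ \ \omega_s(v)+\chi'(v)\,b_i^T(\xi-\xi_i)\Big).\tag9$$

The zero $(R\nu_i,0)$ of $G_i$ may be infeasible. Subtracting $b_i$ everywhere would repair this, but one exact evaluation could then reveal $i$. Formula (9) confines the correction to the hidden slab $v\in I_J$.

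**Theorem 5.3** *Let $\operatorname{diam}\mathcal C\le1$.*

(i) *For small $\varepsilon$, $N(\mathcal C,\varepsilon)\ge c\log(1/\varepsilon)$, where $c=c(\mathcal C)>0$.*

(ii) *If $\mathcal C$ has a face of dimension $d\ge2$, then $N(\mathcal C,\varepsilon)\ge c\,\varepsilon^{-(d-1)/2}$ for small $\varepsilon$, where $c=c(\mathcal C)>0$.*

(iii) *If $n\ge4$ and $\mathcal C$ contains a disc as in Problem 3, then*

$$N(\mathcal C,\varepsilon)+1\ge c_n\min\big\{(R/\varepsilon)^{(n-3)/2},\ \log(R^2/\zeta)\big\}.$$

*The same bounds hold for the evaluation budget of any randomized method that succeeds with probability at least $2/3$ on each $h\in\mathcal H(\mathcal C)$.*

*Proof* Choose $i$ and $s$ independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic method. Count its output as one more evaluation, and let $T$ be the resulting budget. Extend the method arbitrarily to answers that no map in $\mathcal H(\mathcal C)$ produces.

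(i) The maps of Problem 1 belong to $\mathcal H(\mathcal C)$, and $\|h_s(x)\|>\varepsilon$ unless $x_1\in I_J$. By Lemma 5.2, the success probability is at most $2T/J$.

(ii) The maps of Problem 2 belong to $\mathcal H(\mathcal C)$ by Lemma 5.1. Run the method on the reference map $\frac12(G_0,0)$, whose norm always exceeds $\varepsilon$. Unless some point of this run has $P_K(u)\in K_i$, the run on $h_i$ is identical and fails. So the success probability is at most $T/m$. Now use (8).

(iii) We may assume that $R/\varepsilon$ and $R^2/\zeta$ are large, since otherwise the claim is trivial for small $c_n$.

We first check that $h_{i,s}\in\mathcal H(\mathcal C)$. The map vanishes at $(\xi_i,v_J)\in\mathcal C$. Write $4h_{i,s}=H_1+H_2$, where

$$H_1=\big(G_i(\xi),\ \omega_s(v)-\tfrac v2\big),\qquad H_2=\big(-\chi(v)b_i,\ \tfrac v2+\chi'(v)b_i^T(\xi-\xi_i)\big).$$

The map $H_1$ is monotone and $\frac52$-Lipschitz on $\mathcal C$. The map $H_2$ is continuously differentiable, with Jacobian

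$$\begin{pmatrix}0&-\chi'b_i\\ \chi'b_i^T&\frac12+\chi''b_i^T(\xi-\xi_i)\end{pmatrix}.$$

On $\mathcal C$ we have

$$\|\xi-\xi_i\|\le1,\qquad|\chi'|\le2/\ell_J,\qquad|\chi''|\le6/\ell_J^2,\qquad\|b_i\|\le2\zeta\le\ell_J^2/12.$$

So the lower right entry lies in $[0,1]$, and the rest of the matrix is skew-symmetric with norm at most $1/2$. Thus $H_2$ is monotone and $\frac32$-Lipschitz on $\mathcal C$, as required.

Now run the method on the reference map $\frac14(G_0(\xi),\omega_s(v))$. Its norm always exceeds $\varepsilon$, and it agrees with $h_{i,s}$ unless $P_K(u)\in K_i$ or $v\in I_J$. The reference run does not depend on $i$, and it depends on $s$ only through values of $\omega_s$. Hence the success probability is at most $T/m+2T/J$. This forces $T\ge\frac29\min\{m,J\}$. □

We can now answer the question of Sect. 1. The symbol $\asymp$ means equality up to positive constant factors as $\varepsilon\to0$, and these factors may depend on the body.

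**Theorem 5.4** *Let $n\ge3$ and $\kappa=(n-3)/2$.*

(i) *If a convex body $\mathcal C\subset\mathbb R^n$ has a facet, then $N(\mathcal C,\varepsilon)\asymp\varepsilon^{-(n-2)/2}$.*

(ii) *If it has no facet, then $N(\mathcal C,\varepsilon)\asymp\log(1/\varepsilon)$ for $n=3$, and $N(\mathcal C,\varepsilon)=O(\varepsilon^{-\kappa})$ for $n\ge4$. In the latter case, $N(\mathcal C,\varepsilon)\asymp\varepsilon^{-\kappa}$ if $\mathcal C$ has a face of dimension $n-2$, and $N(\mathcal C,\varepsilon)=o(\varepsilon^{-\kappa})$ if $\mathcal C$ is strictly convex.*

(iii) *Let $n\ge4$. Let $f:(0,\varepsilon_0]\to[1,\infty)$ be continuous and nonincreasing, let $\varepsilon^\kappa f(\varepsilon)$ be strictly increasing, and suppose that*

$$\frac{f(\varepsilon)}{\log(1/\varepsilon)}\to\infty,\qquad\varepsilon^\kappa f(\varepsilon)\to0\qquad(\varepsilon\to0).$$

*Then some strictly convex body $\mathcal C\subset\mathbb R^n$ with $C^2$ boundary has $N(\mathcal C,\varepsilon)\asymp f(\varepsilon)$.*

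*Consequently, for $\alpha>0$, a convex body in $\mathbb R^n$ with $N(\mathcal C,\varepsilon)\asymp\varepsilon^{-\alpha}$ exists if and only if*

$$\alpha\in\Big(0,\frac{n-3}2\Big]\cup\Big\{\frac{n-2}2\Big\}.$$

*Proof* Rescaling a body to diameter at most $1$ changes only constants. Parts (i) and (ii) follow from Theorem 5.3(i)–(ii) and from (7) with $\zeta=1$. For a strictly convex body, (7) gives $\limsup_{\varepsilon\to0}\varepsilon^\kappa N(\mathcal C,\varepsilon)\le c\Delta(\zeta)^\kappa$ for each fixed $\zeta$, and we let $\zeta\to0$.

For (iii), put $w(\varepsilon)=\varepsilon f(\varepsilon)^{1/\kappa}$. This function is continuous and strictly increasing, tends to $0$ with $\varepsilon$, and is at least $\varepsilon$. Define $\psi$ on $[0,\infty)$ by

$$\psi(0)=\psi'(0)=\psi''(0)=0,\qquad\psi''(w(\varepsilon))=e^{-f(\varepsilon)},$$

with $\psi''$ constant beyond $w(\varepsilon_0)$. Then $\psi''$ is continuous, nondecreasing, and positive away from $0$. Put

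$$\Psi(u,t)=\psi(\|u\|)+t^2,\qquad\mathcal C=\{(u,t)\in\mathbb R^{n-1}\times\mathbb R:\Psi(u,t)\le1\}.$$

The function $\Psi$ is coercive, strictly convex and $C^2$. So $\mathcal C$ is a strictly convex body with $C^2$ boundary. Fix a small $\varepsilon$, and write $w=w(\varepsilon)$ and $f=f(\varepsilon)$. Note that $(w/\varepsilon)^\kappa=f$.

*Lower bound.* The body contains the disc $\{\|u\|\le w,\ t=-\sqrt{1-\psi(w)}\}$. Its distance from the supporting hyperplane $t=-1$ is at most $\psi(w)\le w^2e^{-f}$. Apply Theorem 5.3(iii) with $R=w/2$ and $\zeta=w^2e^{-f}$. Both terms in the minimum have order $f$, so $N(\mathcal C,\varepsilon)\ge cf$.

*Upper bound.* We claim that if $x,x'\in\mathcal C$ and $\|x-x'\|\ge20w$, then

$$\tfrac12\Psi(x)+\tfrac12\Psi(x')-\Psi\big(\tfrac{x+x'}2\big)\ge4w^2e^{-f}.\tag{10}$$

If $|t-t'|\ge4w$, the term $t^2$ alone gives (10). Otherwise $\ell=\|u-u'\|/2\ge8w$. Parametrize the segment $[u,u']$ by arc length $\sigma\in[-\ell,\ell]$, and let $\phi$ be the restriction of $\psi(\|\cdot\|)$ to it. The left side of (10) is at least

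$$\tfrac12\int_{-\ell}^{\ell}(\ell-|\sigma|)\,\phi''(\sigma)\,d\sigma.$$

At radius $r\ge2w$, the Hessian of $\psi(\|\cdot\|)$ has eigenvalues $\psi''(r)$ and $\psi'(r)/r$, both at least $e^{-f}/2$. The middle half of the segment has length at least $4w$ outside $B(0,2w)$, and there $\ell-|\sigma|\ge4w$. This proves (10).

Let $L$ be a Lipschitz constant of $\Psi$ on $\mathcal C$. By (10), the midpoint of $x$ and $x'$ is at distance at least $4w^2e^{-f}/L$ from $\partial\mathcal C$. A cap of depth $\zeta$ is convex and lies within distance $\zeta$ of $\partial\mathcal C$. Hence $\Delta(\zeta)\le20w$ for $\zeta=w^2e^{-f}/L$. Now (7) gives

$$N(\mathcal C,\varepsilon)=O\big(f+\log(1/\varepsilon)+(w/\varepsilon)^\kappa\big)=O(f).$$

Finally, (i) and (ii) exclude all exponents outside the stated set. A cube realizes $(n-2)/2$. For $n\ge4$, the Minkowski sum of a ball and an $(n-2)$-dimensional disc realizes $\kappa$, and (iii) with $f(\varepsilon)=\varepsilon^{-\alpha}$ realizes each $\alpha\in(0,\kappa)$. □

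**Corollary 5.5** *Let $n\ge4$. Outside a meagre set in the Hausdorff metric, every convex body in $\mathbb R^n$ satisfies*

$$\liminf_{\varepsilon\to0}\frac{\log N(\mathcal C,\varepsilon)}{\log(1/\varepsilon)}=0,\qquad\limsup_{\varepsilon\to0}\frac{\log N(\mathcal C,\varepsilon)}{\log(1/\varepsilon)}=\frac{n-3}2.$$

*Proof* After a common rescaling, the constants in Theorems 4.5 and 5.3(iii) are uniform near any given body. Fix an integer $j\ge1$.

Let $\mathcal C_0$ be a full-dimensional polytope. There is an $R>0$ such that, for every $\zeta>0$, all bodies close enough to $\mathcal C_0$ contain a disc as in Problem 3. Such a disc lies in a facet of a slightly shrunken copy of $\mathcal C_0$. Choosing first $\varepsilon<1/j$ and then $\zeta$ small, we get $N(\mathcal C,\varepsilon)\ge\varepsilon^{-\kappa+1/j}$ on a neighbourhood of $\mathcal C_0$.

Next let $\mathcal C_0$ be a body that is a finite intersection of balls, so that $\Delta_{\mathcal C_0}(\zeta)=O(\sqrt\zeta)$. Every body within Hausdorff distance $\zeta$ of it satisfies $\Delta_{\mathcal C}(\zeta)\le\Delta_{\mathcal C_0}(3\zeta)+2\zeta$. Take $\zeta=\varepsilon^3$ with $\varepsilon<1/j$ small. Then (7) gives $N(\mathcal C,\varepsilon)\le\varepsilon^{-1/j}$ on a neighbourhood of $\mathcal C_0$.

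Both families of bodies are dense, so for each $j$ we obtain two dense open sets. Intersect them over all $j$, and intersect the result with the set of strictly convex bodies, whose complement is meagre [17]. Theorem 5.4(ii) bounds the upper limit by $\kappa$. □

*Remark 5.6* The saving of one dimension relies on exact evaluations. Let $\mathcal C$ be as in Problem 3, but construct $G_i$ with $d=n-1$. Then $\frac12(G_i-b_i)$ belongs to $\mathcal H(\mathcal C)$ and differs from $\frac12G_i$ by at most $\zeta$. If evaluations may have adversarial errors of size $\zeta\le\varepsilon$, the proof of Theorem 5.3(ii) gives a lower bound of order $(R/\varepsilon)^{(n-2)/2}$.

## 6 Conclusion

We have determined all power laws for the exact-evaluation complexity of (1), in each fixed dimension $n\ge3$, when the map is monotone and Lipschitz only on a convex body. The largest exponent is isolated and belongs exactly to the bodies with a facet. In dimension three, the presence or absence of a facet settles the complexity. From dimension four on, strictly convex bodies with $C^2$ boundary realize a continuum of rates.

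Two questions remain open. We do not have a formula for the complexity of every individual body in dimension $n\ge4$. We also do not know whether the evaluation bounds can be attained with iterations as cheap as those of IPDY.
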